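# User-Centered Agentic Recommendation with Binary Feedback: How Much Can Users Gain from Platform Competition?

Claude

*Autonomous unpublished manuscript*

## Abstract

A user agent that compares competing platforms often learns only whether the user liked the consumed item. Such feedback exposes exaggeration, but it cannot expose a platform that hides which of its items are good. We determine how much of the value of competition survives this concealment. In our model, values are stationary and independent across platforms and rounds. Platforms may misreport in either direction, and each maximizes a private mixture of exposure and delivered value. We construct a user agent that commits to its policy, uses no money and no prior, and over long horizons secures three quarters of the expected best available value in every Bayes–Nash equilibrium. In equilibrium it leaves a vanishing fraction of requests unanswered. Among agents with this property, three quarters is optimal whenever platforms put positive weight on exposure. If the user must never do worse than on the original platform, the optimal fraction is exactly one half, for every mixture. Such a user is therefore assured of a gain when the market offers more than twice the original platform's value, and no smaller factor suffices.

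## 1. Introduction

A personal agent can send one request to many platforms and choose among their answers. The best of several answers is usually worth more than the answer of any single platform. However, each platform privately knows how good its candidate is, and wants that candidate to be chosen.

Zheng et al. (2026) formalize this setting as user-centered agentic recommendation and ask when it improves on staying with one platform. Their welfare guarantee assumes exact consumption feedback and reports that only overstate. It is informative when overstatement varies little, a condition that is imposed on platforms and not derived from their incentives. They leave open what users obtain when platforms optimize, and what the best user agent could achieve.

Binary feedback adds an obstacle that accurate records cannot remove. Consider two platforms whose items always have a small value $\mu$. One of them receives at least half of the selections. Now suppose that this platform instead has value $1$ with probability $\mu$ and value $0$ otherwise. By ignoring what it knows, it generates exactly the same feedback as before. If it cares about exposure, it must therefore be allowed to keep half of the selections, almost all of which are wasted. The user obtains at most about $3\mu/2$ from a market worth about $2\mu$. This leads to our question: *How much of the best available value can a user agent secure when platforms can conceal as well as exaggerate?*

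We show that this example is the worst case. Suppose values are stationary and independent, and each platform maximizes a private mixture of selections and delivered value. For any number of platforms and any value distributions, one prior-free user agent secures $3/4$ of the expected best value in every equilibrium, up to an error that vanishes with the horizon. Honest reporting is approximately dominant. The agent commits to its policy and may leave requests unanswered, but does so only rarely in equilibrium. No such agent guarantees more when platforms put positive weight on exposure.

The same construction answers the comparison with the original platform. An agent can secure both the mean value of the best single platform and half of the expected best value. Conversely, for every factor below two, there is a market that is better than the original platform by that factor, yet in which an agent that never harms its user gains nothing. This holds for every mixture, including the payoff of Zheng et al. When exposure has positive weight, guaranteeing $1/2+\epsilon$ of the best value requires risking a fraction $(2+o(1))\epsilon^2$ of the original platform's value, and this risk suffices.

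The main step is a contract that promises each platform a share of selections and an amount of delivered value. Neither promise falls when the platform reveals more. The difficulty is that all promises must be kept with a single selection per round. We prove that they can be, using an inequality for collisions between independent random variables. Statistical tests then enforce the contract from binary feedback.

## 2. Related Work

**Agentic recommendation and strategic bandits.** Hong et al. (2026) observe strategic exaggeration among language-model platforms, and Zheng et al. (2026) bound its effect under a particular credibility rule. Kleine Buening et al. (2024) obtain sublinear regret in every Nash equilibrium with noisy feedback, assuming that arms never under-report. They also give an example in which under-reporting lets an arm imitate another environment. Our impossibility results build on that imitation idea. Dai et al. (2025) approach the first-best allocation without money when audits reveal the winner's value exactly. We determine the optimal guarantee when feedback is binary and reports are unrestricted.

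**Competitive disclosure and information economics.** Banerjee et al. (2025) study senders who commit to signals about independent qualities, facing a receiver who picks the highest posterior mean. They place the price of anarchy between $2$ and $22.19$ for monotone sender utilities. Tang et al. (2024) obtain a $(1-1/e)/2$ guarantee for sequential threshold selection. Their senders pool an upper tail until its mean meets the threshold, and we use the same tails to define shares. For a single agent who can hide options, Guo and Shmaya (2023) minimize regret, Bergemann et al. (2023) study quota rules, and Gan and Li (2026) identify incentive compatibility with monotonicity of promised utility. We use that monotonicity principle. Our contribution is a jointly feasible monotone rule for many competitors that has the optimal ratio.

**Enforcement through repeated interaction.** Frequency constraints on reports go back to Jackson and Sonnenschein (2007). Escobar and Toikka (2013) test each player's reports against those of the others and simulate players who fail. We adopt this device, and attribute the effect of simultaneous reports one platform at a time, as in Athey and Segal (2013) and Csóka (2021). Feasibility of our contract uses the theorem of Border (2007).

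## 3. A Model of Recommendation with Binary Feedback

One user agent (UA) interacts with $n\ge2$ platforms for $T$ rounds. Platform $1$ is the user's original platform.

**Platforms and resources.** Platform $i$ has a private type $\theta_i=(F_i,\gamma_i)$. Here $F_i$ is a distribution on $[0,1]$ with mean $\mu_i$, and $\gamma_i\in[0,1]$ is a payoff weight. A *market* is an arbitrary prior over type profiles $\theta$, known to the platforms. Given $\theta$, candidate values $r_{i,t}\sim F_i$ are independent across platforms and rounds. A platform sees its own type and its own values as they arrive. It may also see any part of the record of earlier messages, selections and feedback.

**Recommendation policy.** The UA commits to a policy, including the messages it solicits. Platforms send messages simultaneously and may send any available message. The UA then selects a platform $I_t$ or leaves the request unanswered. After a selection it observes only $Y_t\sim\mathrm{Bernoulli}(r_{I_t,t})$. There are no payments.

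**Platform utility.** Platform $i$ maximizes

$$
\frac1T\,\mathbb E\sum_{t=1}^T\mathbf 1\{I_t=i\}\,(1-\gamma_i+\gamma_i r_{i,t}).
$$

The weight $\gamma_i=1$ gives the value-weighted engagement of Zheng et al. (2026), and $\gamma_i=0$ gives pure exposure. A strategy profile is an *$\varepsilon$-equilibrium* if no platform can raise this ex ante payoff by more than $\varepsilon$ by changing its entire strategy. Every Bayes–Nash equilibrium is one.

**Definition 3.1 (Actual, frontier, and original-platform utility).** Unanswered requests have value zero. Given a UA and a strategy profile, let

$$
U(\theta)=\frac1T\,\mathbb E\Big[\sum_t r_{I_t,t}\,\Big|\,\theta\Big],\qquad
M(\theta)=\mathbb E\big[\max_i r_{i,1}\mid\theta\big],\qquad
B(\theta)=\mu_1 .
$$

Write $B^*(\theta)=\max_i\mu_i$ for the value of the best single platform. Let $\mathsf{Idle}$ be the expected fraction of unanswered requests, and set

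$$
\mathsf{Short}_{\alpha,\beta}=\mathbb E_\theta\big(\max\{\alpha M(\theta),\beta B(\theta)\}-U(\theta)\big)_+ .
$$

The positive part is taken separately for each type profile. A surplus at one profile therefore cannot offset a loss at another.

**Definition 3.2 (Attainable guarantees).** A pair $(\alpha,\beta)$ is *attainable* on a class of markets if, for every $n$, there is a sequence of UAs, horizons and tolerances $\varepsilon\to0$ with two properties. Every market in the class has $\varepsilon$-equilibria. Moreover, $\mathsf{Short}_{\alpha,\beta}+\mathsf{Idle}\to0$ uniformly over these markets and equilibria.

We ask: *What is the largest attainable $\alpha$, and what is it when the user may not be harmed, so that $\beta=1$?*

## 4. Welfare Analysis

Throughout the constructions, fix $\alpha\in[1/2,3/4]$ and put

$$
c=\frac{\alpha}{1-\alpha}\in[1,3],\qquad h(\alpha)=\frac{(2\alpha-1)^2}{4(1-\alpha)} .
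$$

We first design a contract for given value distributions, then enforce it from feedback, and finally show that its guarantees are optimal at both ends of this range.

### 4.1 Contracts that reward disclosure

For a distribution $G$ on $[0,\infty)$ and $z\ge0$, define

$$
\Phi_G(z)=\min_{b\ge0}\{bz+\mathbb E_G(r-b)_+\}. \tag{1}
$$

This is the total value in the top $z$ of the probability mass of $G$. It is concave and nondecreasing, and equals the mean for $z\ge1$. Write $G\preceq G'$ if $\Phi_G\le\Phi_{G'}$. This is the increasing convex order: it holds exactly when $\mathbb E_G\varphi\le\mathbb E_{G'}\varphi$ for every nondecreasing convex $\varphi$ (Shaked and Shanthikumar, 2007, Section 4.A). Concealing information moves the distribution of expected values down in this order.

Take independent values $r_i\sim G_i$, where each $G_i$ has finite support and mean $\mu_i>0$. Let $a_i(z)=\Phi_{G_i}(z)/z$, extended continuously to $z=0$. Choose a threshold $\tau>0$ and masses $y_i\ge0$ such that

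$$
\sum_i y_i=c,\qquad a_i(y_i)\le\tau,\qquad a_i(y_i)=\tau\ \text{ whenever }y_i>0. \tag{2}
$$

These are the optimality conditions for maximizing the concave function $\sum_i\int_0^{y_i}a_i$ subject to $y\ge0$ and $\sum_i y_i=c$. A solution therefore exists, and we take the lexicographically largest $y$.

Let $i^*$ be the first index with the largest mean. Define

$$
u_i=(r_i-\tau)_+,\qquad f_i=\max\Big\{\frac{u_i}3,\ u_i-\frac13\sum_{j\ne i}u_j\Big\},\qquad
\hat w_i=(1-\alpha)\tau y_i+\alpha\,\mathbb E f_i .
$$

The *contract* promises platform $i$ the selection probability $x_i$ and the delivered value $w_i$ given by

$$
x_i=\frac{y_i}{4\alpha}+\frac{3-c}{4}\,\mathbf 1\{i=i^*\},\qquad w_i=\max\{\hat w_i,\ \mu_i x_i\}. \tag{3}
$$

Since $c/(4\alpha)=(1+c)/4$, the shares $x_i$ sum to one.

**Proposition 4.1 (A feasible monotone contract).** *For any nonempty finite collection of such distributions:*

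1. *If $G_i$ is replaced by $G_i'\succeq G_i$, neither $x_i$ nor $w_i$ decreases.*
2. *$\sum_i w_i\ge\max\{\alpha\,\mathbb E\max_i r_i,\ (1-h(\alpha))\max_i\mu_i\}$.*
3. *There is a randomized rule that maps $(r_i)_i$ to one platform $I$, with $\Pr(I=i)=x_i$ and $\mathbb E[r_i\mathbf 1\{I=i\}]=w_i$ for every $i$.*

The proof is in Appendix A. Both promises are monotone, so the UA does not need to know the weights $\gamma_i$.

### 4.2 Welfare protection from binary feedback

Fix an accuracy $\eta\in(0,1/4]$, and put $\kappa=\eta/n$, $K=\lceil1/\kappa\rceil$ and $\delta=\kappa^4$. We identify a vector $g\in[0,1]^K$ with the uniform distribution on its entries. Its mean is $\bar g$ and its second moment is $V(g)$. The UA proceeds as follows.

1. **Screening.** Without soliciting messages, select each platform $\lceil\kappa T\rceil$ times. Retain the set $R$ of platforms whose average feedback is at least $2\kappa$. If $R$ is empty, select platform $1$ from then on.
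2. **Announcement.** Retained platforms simultaneously announce vectors $g_i\in[0,1]^K$. Then draw independent shifts $\sigma_i\sim\mathrm{Unif}[0,\delta]$. Compute the contract for the distributions $g_i+\sigma_i$, and a rule that implements it.
3. **Service.** In each remaining round, every active platform sends a label $\ell_i\in[K]$. Then draw a fresh uniform label for each suspended platform. With probability $1-\eta$, apply the rule to the values $g_i(\ell_i)+\sigma_i$. With probability $p_i=\kappa(1+V(g_i))/2$, *probe* platform $i$ by choosing it regardless of the labels. With the remaining probability, or if the chosen platform is suspended, leave the request unanswered.
4. **Credibility assessment.** Retained platforms start active. A platform is permanently suspended when one of its records, defined in Appendix B.1, becomes too large.

An *honest* platform splits $F_i$ into $K$ equally likely quantile bins, randomizing at atoms. It announces the vector $g_i^*$ of bin means and always sends the bin of its current value.

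**Theorem 4.2 (Welfare in every equilibrium).** *There is an absolute constant $C$ such that the following holds in every market of Section 3, whenever $T\ge C(n/\eta)^{29}$. Put $\varepsilon=8(\eta/n)^4$. Against any strategies of its rivals, a platform loses at most $\varepsilon$ by being honest, so honesty is an $\varepsilon$-equilibrium. In every $\varepsilon$-equilibrium, $\mathsf{Idle}\le C\eta$ and*

$$
\boxed{\ \mathbb E_\theta\Big(\max\big\{\alpha M(\theta),\ (1-h(\alpha))B^*(\theta)\big\}-U(\theta)\Big)_+\le C\eta .\ }
$$

At $\alpha=3/4$ the user receives three quarters of the frontier. At $\alpha=1/2$ we have $h(\alpha)=0$, and the user receives $\max\{M/2,B^*\}$.

**Why every equilibrium is covered.** Probes detect any announcement that materially overstates the platform's upper tails or misstates its mean. Other announcements can only conceal, and concealment does not improve the contract. It also lowers $V(g_i)$, and hence the number of probes received. After the announcements, an honest platform obtains essentially its contract whatever its rivals do. A suspended platform's share is not passed to its rivals. Platforms thus have no effective way to reward or punish one another (Appendix B).

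### 4.3 The cost of private catalogs

The following limits hold even for a UA that knows the market, and even in its best equilibrium.

**Proposition 4.3 (Limits under binary feedback).** *Fix $\gamma\in[0,1]$. Each market below has two platforms with independent types and common weight $\gamma$. Limits refer to any sequence of UAs, horizons and $\varepsilon$-equilibria with $\varepsilon\to0$.*

1. *If $\gamma<1$ and $\alpha>3/4$, there is a market in which $\mathsf{Short}_{\alpha,0}+\mathsf{Idle}$ cannot tend to zero.*
2. *If $\gamma<1$, $1/2<\alpha<1$ and $\beta>2\sqrt{\alpha(1-\alpha)}$, there is a market in which $\mathsf{Short}_{\alpha,\beta}$ cannot tend to zero.*
3. *For every $\gamma$ and every $\rho<2$, there is a market with a profile $\theta$ of probability $1/2$ such that $M(\theta)\ge\rho B(\theta)$, and $\mathsf{Short}_{0,1}\to0$ forces $U(\theta)\to B(\theta)$.*

The proof is in Appendix C. Together with Theorem 4.2, it answers our question.

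**Corollary 4.4 (Optimal guarantees).** *Consider all markets, or all markets with a fixed common weight $\gamma<1$.*

1. *$(\alpha,0)$ is attainable if and only if $\alpha\le3/4$.*
2. *$(\alpha,1)$ is attainable if and only if $\alpha\le1/2$. This also holds for $\gamma=1$.*
3. *For $1/2\le\alpha\le3/4$, the infimum $h^*(\alpha)$ of $1-\beta$ over attainable pairs $(\alpha,\beta)$ satisfies*

$$
1-2\sqrt{\alpha(1-\alpha)}\ \le\ h^*(\alpha)\ \le\ \frac{(2\alpha-1)^2}{4(1-\alpha)} .
$$

*Proof.* Attainability follows from Theorem 4.2 with $\eta\to0$, since $B^*\ge B$. The converses follow from Proposition 4.3. For the second statement, take $\rho\in(1/\alpha,2)$. The lower bound in the third is trivial at $\alpha=1/2$. ∎

The two bounds on $h^*$ differ by a factor of at most two. Both equal $(2+o(1))\epsilon^2$ at $\alpha=1/2+\epsilon$.

## 5. Discussion and Conclusion

With binary feedback, a platform can pass off information as noise, so disclosure has to be paid for in exposure. In our model the worst-case price is one quarter of the frontier. A user who accepts no risk relative to the original platform pays one half. That user is assured of a gain when the frontier exceeds twice the original platform's value.

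These results require independent stationary values, payoffs that are affine in value, and commitment. The UA leaves a suspended platform's share unanswered, so it can be idle for long periods outside equilibrium. Our horizon bound is not optimized, and we make no claim of computational efficiency.

Three constants remain open. For $\gamma=1$, three quarters is attainable, but we do not show that it is optimal. If any number of requests may go unanswered and $\gamma<1$, the optimal fraction lies between $3/4$ and $4/5$; the upper bound is Proposition 4.3(2) with $\beta=\alpha$. Finally, $h^*$ is determined exactly only to leading order at $\alpha=1/2$.

## Appendix A. Proof of the Contract Guarantees

### A.1 Monotonicity

Each $a_j$ is continuous and nonincreasing, and (2) gives $\tau y_j=\Phi_{G_j}(y_j)$. Replace $G_i$ by $G_i'\succeq G_i$, and mark the new quantities with primes. Then $a_i'\ge a_i$, and $a_j'=a_j$ for $j\ne i$.

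First, $\tau'\ge\tau$. Otherwise every $j$ with $y_j>0$ would satisfy $a_j'(y_j')\le\tau'<\tau\le a_j'(y_j)$, and hence $y_j'>y_j$. This is impossible because both vectors sum to $c$.

Second, $y_j'\le y_j$ for $j\ne i$. Suppose that $y_j'>y_j$, and choose $k$ with $y_k'<y_k$. The chain $\tau\le\tau'=a_j(y_j')\le a_j(y_j)\le\tau$ shows that $\tau'=\tau$ and that $a_j=\tau$ on $[y_j,y_j']$. For $z\in[y_k',y_k]$,

$$
\tau=a_k(y_k)\le a_k(z)\le a_k'(z)\le a_k'(y_k')\le\tau .
$$

Moving a little mass from $k$ to $j$ therefore preserves (2) in the old solution. Moving a little mass from $j$ to $k$ preserves it in the new one. One of these moves increases the vector lexicographically, a contradiction.

It follows that $y_i'\ge y_i$. Also $\mu_i'\ge\mu_i$, so platform $i$ cannot lose the status of $i^*$. Thus $x_i$ and $\mu_ix_i$ do not decrease. Moreover,

$$
\tau'y_i'-\tau y_i=c(\tau'-\tau)+\sum_{j\ne i}\big[\Phi_{G_j}(y_j)-\Phi_{G_j}(y_j')\big]\ge c(\tau'-\tau).
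$$

The first term of $\hat w_i$ therefore rises by at least $\alpha(\tau'-\tau)$.

At a fixed threshold, $f_i$ is nondecreasing and convex in $r_i$. By independence, the replacement does not lower $\mathbb Ef_i$. Raising the threshold to $\tau'$ lowers $u_i$ by at most $\tau'-\tau$, and lowering the other $u_j$ can only raise $f_i$. So the second term of $\hat w_i$ falls by at most $\alpha(\tau'-\tau)$. This proves Proposition 4.1(1).

### A.2 Welfare

For an index with the largest $u_i$, use the second expression in the definition of $f_i$. For all other indices use the first. This gives $\sum_if_i\ge\max_iu_i$, and so

$$
\sum_iw_i\ge(1-\alpha)c\tau+\alpha\,\mathbb E\max_iu_i=\alpha\,\mathbb E\max\{\tau,\max_ir_i\}\ge\alpha\,\mathbb E\max_ir_i .
$$

Next, put $\rho=\mu_{i^*}/\tau$ and $Y=c-y_{i^*}$, so that $x_{i^*}=1-Y/(4\alpha)$. We have $\sum_iw_i\ge\mu_{i^*}x_{i^*}+(1-\alpha)\tau Y$, that is,

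$$
1-\frac{\sum_iw_i}{\mu_{i^*}}\le Y\Big(\frac1{4\alpha}-\frac{1-\alpha}{\rho}\Big).
$$

If $\rho\le1$, the right side is at most

$$
c\Big(\frac1{4\alpha}-(1-\alpha)\Big)=\frac1{4(1-\alpha)}-\alpha=h(\alpha).
$$

If $\rho>1$, then $a_{i^*}>\tau$ on $[0,1]$. Hence $y_{i^*}>1$, and $\tau y_{i^*}=\mu_{i^*}$ gives $y_{i^*}=\rho$. The right side then equals

$$
\frac1{4(1-\alpha)}+1-\alpha-\Big(\frac{\rho}{4\alpha}+\frac\alpha\rho\Big)\le h(\alpha),
$$

because the bracket is at least one. This proves Proposition 4.1(2).

### A.3 A collision inequality

**Lemma A.1.** *Let $S_1,\dots,S_n$ be independent, nonnegative and finitely supported. Let $N$ be the number of positive $S_i$, and put*

$$
H=\mathbb E\Big[\mathbf 1\{N\ge1\}\Big(\sum_{i:S_i>0}\frac1{S_i}+\frac2{\max_iS_i}\Big)\Big].
$$

*Then $H\sum_i\mathbb ES_i\ge6\,\mathbb E(N-1)_+$.*

*Proof.* List the events $\{S_i=s\}$ that have $s>0$ and positive probability, in decreasing order of $s$. Let the $e$-th event have value $s_e$ and probability $z_e$. Let $k_e$ be the conditional probability, given this event, that an earlier one occurs.

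Events of the same variable are disjoint, and events of other variables are independent of the $e$-th. So $k_e$ is at most the unconditional probability of an earlier event:

$$
k_e\le P_e:=\sum_{e'<e}z_{e'}(1-k_{e'}). \tag{4}
$$

Write

$$
P=\Pr(N\ge1)=\sum_ez_e(1-k_e),\qquad Q=\mathbb E(N-1)_+=\sum_ez_ek_e .
$$

The first listed event that occurs gives the maximum, so $H=\sum_ez_e(3-2k_e)/s_e$. Also $\sum_i\mathbb ES_i=\sum_ez_es_e$. By Cauchy–Schwarz it suffices to show that

$$
J:=\sum_ez_e\sqrt{3-2k_e}\ \ge\ \sqrt{6Q}.
$$

Concavity gives $\sqrt{3-2k}\ge\sqrt3(1-k)+k$ on $[0,1]$, so

$$
J\ge\sqrt3P+Q. \tag{5}
$$

If $P\ge\sqrt3/2$, then $J\ge3/2+Q\ge\sqrt{6Q}$.

Now assume $P<\sqrt3/2$. Define $\phi(p)=k_e/(1-k_e)$ for $p\in[P_e,P_{e+1})$, and let $\psi(v)=\sqrt{(1+v)(3+v)}$. Then

$$
Q=\int_0^P\phi(p)\,dp,\qquad J=\int_0^P\psi(\phi(p))\,dp .
$$

By (4), $\phi(p)\le\phi^*(p):=p/(1-p)$. Let $Q^*(P)$ and $J^*(P)$ be the same integrals with $\phi^*$ in place of $\phi$. Thus $Q\le Q^*(P)=-\ln(1-P)-P$.

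If $0.86<P<\sqrt3/2$, then $Q<1.15$. The function $\sqrt{6Q}-Q$ increases for $Q\le3/2$, so

$$
\sqrt{6Q}-Q\le\sqrt{6.9}-1.15<1.48<\sqrt3P .
$$

Now (5) gives the claim.

Finally let $P\le0.86$, so that $Q^*(P)<1.11<9/8$. Since $Q^*(p)=\sum_{j\ge2}p^j/j$,

$$
(3-2p)Q^*(p)=\frac32p^2+\sum_{j\ge3}\frac{j-3}{j(j-1)}p^j\ge\frac32p^2 .
$$

For $p>0$ this says that the derivative of $\sqrt{6Q^*(p)}$ is at most $\sqrt{3-2p}/(1-p)$, which is the derivative of $J^*(p)$. Hence $J^*\ge\sqrt{6Q^*}$. Since $\psi'\le2/\sqrt3$ on $[0,\infty)$,

$$
J\ge J^*-\tfrac2{\sqrt3}(Q^*-Q)\ge\sqrt{6Q^*}-\tfrac2{\sqrt3}(Q^*-Q)\ge\sqrt{6Q}.
$$

The last step holds because $\sqrt{6v}-2v/\sqrt3$ increases for $v\le9/8$. ∎

### A.4 Feasibility

We use the following theorem of Border (2007). Let $\omega_i$ be independent signals with finite supports, and let $\chi_i(\omega_i)\in[0,1]$. There is a randomized rule that selects at most one index, and selects $i$ with conditional probability $\chi_i(\omega_i)$ given $\omega_i$, if and only if

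$$
\sum_i\mathbb E[\chi_i\mathbf 1\{\omega_i\in A_i\}]\le\Pr(\omega_i\in A_i\text{ for some }i)\quad\text{for all sets }A_i. \tag{6}
$$

**Splitting the upper tails.** Rescale values so that $\tau=1$. Take the top $y_i$ of the mass of $G_i$, padded with fictitious mass at zero if $y_i>1$. By (2), this measure has mass $y_i$ and first moment $y_i$, and it contains all the mass of $G_i$ above one.

Match excess above one with deficit below one. This splits the measure into finitely many *pieces*, each with mean one. A piece of mass $m$ has a *high part*, of mass $m\pi$ at a value $v\ge1$, and a *low part*, of mass $m(1-\pi)$ at a value $b<1$. For a piece concentrated at one, take $\pi=v=1$ and $b=0$. In all cases

$$
\pi(v-b)=1-b,\qquad\pi(v-1)=(1-\pi)(1-b). \tag{7}
$$

Using private randomization, let $\omega_i$ record the part to which $r_i$ belongs. It takes one further value, with $\chi_i=0$, when $r_i$ lies outside all pieces.

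**Selection probabilities.** Put $\zeta_i=\big(1-\sum_{j\ne i}u_j/(2u_i)\big)_+$ if $u_i>0$, and $\zeta_i=0$ otherwise. Then $f_i=u_i(1+2\zeta_i)/3$. Suppose that $k$ of the $\zeta_i$ are positive. Applying $u_j/u_i+u_i/u_j\ge2$ to each pair of them gives

$$
\sum_i\zeta_i\le k-\tfrac12k(k-1)\le1. \tag{8}
$$

On the high part of a piece of platform $i$, set

$$
\chi^+=1-\alpha+\alpha(1-\pi)\xi,\qquad\xi=\mathbb E\big[(1+2\zeta_i)/3\mid r_i=v\big]\in[0,1].
$$

On the low part, if $b>0$ and $\pi\chi^+<1-\alpha$, choose $\chi^-$ so that $\pi\chi^++(1-\pi)\chi^-=1-\alpha$. Otherwise set $\chi^-=0$. Then $\chi^-\le1-\alpha\le\chi^+\le1$, and fictitious mass is never selected.

Per unit mass, the piece is selected with probability at most

$$
\max\{1-\alpha,\ \pi(1-\alpha\pi)\}\le\frac1{4\alpha}.
$$

By (7), the value it delivers per unit mass is

$$
(1-b)\chi^++b\big[\pi\chi^++(1-\pi)\chi^-\big]\ge(1-b)\chi^++b(1-\alpha)=1-\alpha+\alpha\pi(v-1)\xi .
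$$

Sum over the pieces. Platform $i$ is selected with probability at most $y_i/(4\alpha)\le x_i$, and delivers at least $(1-\alpha)y_i+\alpha\mathbb Ef_i=\hat w_i$.

**Checking Border's condition.** With the other sets fixed, the left side of (6) minus the right side is maximized by

$$
A_i=\Big\{\chi_i>\prod_{j\ne i}\Pr(\omega_j\notin A_j)\Big\}.
$$

Make this replacement for each $i$ in turn. We may then assume that $A_i$ contains only parts with $\chi_i>0$, and contains the high part of a piece whenever it contains the low part.

Set $S_i=1/\pi$ if $\omega_i$ is a high part included without its low part. Set $S_i=1$ if $\omega_i$ belongs to a fully included piece, and $S_i=0$ if $\omega_i\notin A_i$. The $S_i$ are independent, and their positive values are at least one. Each included piece contributes its mass to $\mathbb ES_i$, so $\sum_i\mathbb ES_i\le c$.

Use $N$, $H$ and $P$ as in Lemma A.1, and let $Z=\mathbb EN$. On a fully included piece the average of $\chi_i$ is $1-\alpha$. The left side of (6) therefore equals

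$$
(1-\alpha)Z+\frac\alpha3\,\mathbb E\sum_{i:S_i>0}\Big(1-\frac1{S_i}\Big)(1+2\zeta_i)\ \le\ (1-\alpha)Z+\frac\alpha3(Z+2P-H).
$$

The inequality uses (8) and $0\le1-1/S_i\le1-1/\max_jS_j$. Lemma A.1 gives $H\ge6(Z-P)/c$. The right side of (6) is $P$, and the left side exceeds it by at most

$$
(Z-P)\Big(1-\frac{2\alpha}3-\frac{2\alpha}c\Big)=(Z-P)\Big(\frac{4\alpha}3-1\Big)\le0 .
$$

Thus the probabilities $\chi_i$ can be implemented.

**Meeting the promises exactly.** When the resulting rule selects nobody, select platform $i$ with probability proportional to its missing share. The shares are now exactly $x_i$, and the delivered values are some $w_i'\ge\hat w_i$.

Next, with a probability $t_i$, independently across platforms, feed the rule a fresh draw from $G_i$ in place of $r_i$. The law of its input is unchanged, so the shares are unchanged. Platform $i$ now delivers $(1-t_i)w_i'+t_i\mu_ix_i$. If $\hat w_i\le\mu_ix_i$, take $t_i=1$. Otherwise $\mu_ix_i<\hat w_i\le w_i'$, and some $t_i$ gives exactly $\hat w_i$. This proves Proposition 4.1(3). ∎

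## Appendix B. Proof of the Equilibrium Welfare Guarantee

### B.1 Records and parameters

The shifted distributions have positive means almost surely, so Proposition 4.1 applies. Its implementing rules, viewed as functions of the labels, form a nonempty polytope. We take the element of least norm, which is a measurable choice.

Let $q_i(\ell)$ be the probability that the service step chooses $i$ at label profile $\ell$, counting probes and ignoring suspension. Under independent uniform labels,

$$
X_i:=\mathbb Eq_i=(1-\eta)x_i+p_i,\qquad
W_i:=\mathbb E[q_i\,g_i(\ell_i)]=(1-\eta)(w_i-\sigma_ix_i)+p_i\bar g_i .
$$

Put $C_i=(1-\gamma_i)X_i+\gamma_iW_i\in[0,1]$. Note that $\kappa/2\le p_i\le\kappa$, and that $w_i\ge\sigma_ix_i$.

For a function $\varphi$ of the labels, define

$$
\Delta_j\varphi=\mathbb E[\varphi\mid(\ell_k)_{k\le j}]-\mathbb E[\varphi\mid(\ell_k)_{k<j}],
$$

again under independent uniform labels. Then $\varphi-\mathbb E\varphi=\sum_j\Delta_j\varphi$. While platform $j$ is active, the UA keeps running sums of the following increments, all of which lie in $[-1,1]$:

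- **(R1)** $\Delta_j\varphi(\ell_t)$, for $\varphi=q_i$ and $\varphi=q_i\,g_i(\ell_i)$, and for every $i\in R$;
- **(R2)** $\mathbf 1\{I_t=j\}(Y_t-g_j(\ell_{j,t}))$;
- **(R3)** $\mathbf 1\{j\text{ probed}\}(\mathbf 1\{\ell_{j,t}=k\}-1/K)$, for every $k\in[K]$;
- **(R4)** $\mathbf 1\{j\text{ probed}\}(Y_t\mathbf 1\{\ell_{j,t}=k\}-g_j(k)/K)$, for every $k\in[K]$.

Platform $j$ is suspended as soon as one of its sums exceeds

$$
L=\sqrt{2T\ln\big(2(2n+2K+1)T\big)}
$$

in absolute value. No sum ever exceeds $L+1$ in absolute value.

Let $T'$ be the number of service rounds. For a large absolute constant $C$, the assumption $T\ge C\kappa^{-29}$ gives $T'\ge(1-2\eta)T\ge T/2$ and

$$
\frac1T,\qquad\frac{(n+1)(L+1)}{T'},\qquad\frac{4K(L+1)}{\kappa\delta^2T'},\qquad2ne^{-2\kappa^3T}\quad\text{all at most }\delta. \tag{9}
$$

Let $\mathcal G_0$ consist of the types, the screening history and the announcements. Let $\mathcal G$ also include the shifts. For $i\in R$, let $N_i$ be the number of service rounds at whose start $i$ is active, and put $s_i=\mathbb E[N_i/T'\mid\mathcal G]$. Call an announcement $g_i$ *valid* if

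$$
g_i\preceq g_i^*+\delta^2\qquad\text{and}\qquad\bar g_i\ge\mu_i-\delta^2 .
$$

### B.2 What the records enforce

**Lemma B.1.** *For arbitrary strategies and every $i\in R$:*

1. *Given $\mathcal G$, the expected selections, delivered value and payoff of $i$ per service round are within $\delta$ of $s_iX_i$, $s_iW_i$ and $s_iC_i$, respectively.*
2. *If $i$ is honest, then $s_i\ge1-\delta$.*
3. *If $g_i$ is invalid, then $s_i\le\delta$.*

*Proof.* All expectations are conditional on $\mathcal G$.

(1) Let $\varphi$ be $q_i$ or $q_i\,g_i(\ell_i)$, and write

$$
\sum_{t\le N_i}(\varphi(\ell_t)-\mathbb E\varphi)=\sum_j\sum_{t\le N_i}\Delta_j\varphi(\ell_t).
$$

For each $j$, the rounds up to $\min\{N_i,N_j\}$ contribute at most $L+1$ in absolute value, by (R1). In later rounds, the label of $j$ is uniform and independent of the past and of the other labels. Whether $N_j<t\le N_i$ is known at the start of round $t$, so these rounds contribute zero in expectation. The expectation of the whole sum is thus at most $n(L+1)$ in absolute value.

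The expected number of selections is $\mathbb E\sum_{t\le N_i}q_i(\ell_t)$. The expected delivered value is $\mathbb E\sum_t\mathbf 1\{I_t=i\}Y_t$, summed over service rounds. By (R2), this is within $L+1$ of $\mathbb E\sum_{t\le N_i}q_i(\ell_t)g_i(\ell_{i,t})$. Now apply (9). The payoff is a convex combination of these two quantities.

(2) Condition on the past and on the other current labels. An honest label is uniform, and the conditional mean of $r_{i,t}$ given that label is $g_i^*(\ell_{i,t})$. All of the at most $2n+2K+1$ records of $i$ are therefore martingales. By the maximal Azuma–Hoeffding inequality and a union bound, suspension has probability at most $1/T$.

(3) Suppose that $g_i\not\preceq g_i^*+\delta^2$. The two functions $\Phi$ being compared are linear between multiples of $1/K$, and $\Phi_{g_i^*}=\Phi_{F_i}$ at those points. Hence some set $A$ of $k\ge1$ labels satisfies

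$$
\frac1K\sum_{l\in A}g_i(l)>\Phi_{F_i}(k/K)+\frac{\delta^2k}K .
$$

Choose $b\in[0,1]$ attaining the minimum in (1) for $\Phi_{F_i}(k/K)$. Sum, over the labels in $A$, record (R4) minus $b$ times record (R3). The result is at most $2k(L+1)$ in absolute value. While $i$ is active, its increment has conditional mean at most

$$
p_i\Big[\mathbb E_{F_i}(r-b)_++\frac{bk}K-\frac1K\sum_{l\in A}g_i(l)\Big]\le-\frac{\kappa\delta^2k}{2K},
$$

whatever labels $i$ sends. Optional stopping gives $\mathbb EN_i\le4K(L+1)/(\kappa\delta^2)\le\delta T'$.

If instead $\bar g_i<\mu_i-\delta^2$, sum (R4) over all labels. This sum is at most $K(L+1)$ in absolute value and has drift at least $\kappa\delta^2/2$. The same bound follows. ∎

### B.3 The loss from concealment

For $i\in R$, let $D_i$ be the average of $C_i$ over the shifts when $g_i$ is replaced by $g_i^*$ and the other announcements are held fixed. Define

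$$
\Lambda_i=D_i-\mathbb E[s_iC_i\mid\mathcal G_0].
$$

For a valid announcement, let

$$
d_i=\max_{b\ge0}\big\{\mathbb E_{g_i^*+\delta^2}(r-b)_+-\mathbb E_{g_i}(r-b)_+\big\},\qquad e_i=1-s_i+d_i^2 .
$$

For an invalid announcement, let $e_i=1$.

**Lemma B.2.** *We always have $\Lambda_i+5\delta\ge0$. If $\mu_i\ge\kappa$, then $\Lambda_i+5\delta\ge\frac{\kappa^2}4\,\mathbb E[e_i\mid\mathcal G_0]$.*

*Proof.* Put $m_i=1-\gamma_i+\gamma_i\mu_i\in[\mu_i,1]$. Probes alone give $D_i\ge\kappa m_i/2$. For an invalid announcement, Lemma B.1(3) gives $\Lambda_i\ge\kappa m_i/2-\delta$, which proves both claims.

Let $g_i$ be valid. We compare $\mathbb E[C_i\mid\mathcal G_0]$ with $D_i$ term by term.

*Contract.* By Proposition 4.1(1), replacing $g_i+\sigma_i$ by $g_i^*+\delta^2+\sigma_i$ does not decrease $(1-\gamma_i)x_i+\gamma_iw_i$. This quantity lies in $[0,2]$. The laws of $\delta^2+\sigma_i$ and $\sigma_i$ are at total variation distance $\delta$, so removing $\delta^2$ changes its average by at most $2\delta$. The term $\sigma_ix_i$ accounts for at most $\delta$ more.

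*Probes.* The function of $b$ that defines $d_i$ is nonnegative and $1$-Lipschitz on $[0,\infty)$. Its integral is therefore at least $d_i^2/2$. Twice this integral is the difference of the second moments, so

$$
d_i^2\le V(g_i^*+\delta^2)-V(g_i)\le V(g_i^*)-V(g_i)+3\delta^2 .
$$

Also $\bar g_i\le\mu_i+\delta^2$. Hence the probe term $p_i(1-\gamma_i+\gamma_i\bar g_i)$ is below its honest value by at least $\kappa m_id_i^2/2-2\delta^2$.

Combining these estimates,

$$
\Lambda_i\ge\frac{\kappa m_i}2d_i^2-5\delta+\mathbb E[(1-s_i)C_i\mid\mathcal G_0].
$$

This proves the first claim. If $\mu_i\ge\kappa$, then $m_i\ge\kappa$ and $C_i\ge\kappa\bar g_i/2\ge\kappa^2/4$, which proves the second. ∎

### B.4 Proof of Theorem 4.2

**Incentives.** Screening uses no messages, and announcements are simultaneous. The strategy of platform $i$ therefore affects neither its screening payoff nor the law of $\mathbf 1\{i\in R\}D_i$. It is also irrelevant when $i\notin R$.

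By Lemma B.1, a retained platform earns at least $D_i-2\delta$ per service round if it is honest. Under any strategy it earns at most $D_i-\Lambda_i+\delta$. Switching to honesty thus gains at least

$$
\mathbb E[\mathbf 1\{i\in R\}\Lambda_i]-3\delta
$$

per service round. By Lemma B.2 this is at least $-8\delta=-\varepsilon$, which proves the claim about honesty.

In an $\varepsilon$-equilibrium, this gain is at most $\varepsilon T/T'\le16\delta$. So $\mathbb E[\mathbf 1\{i\in R\}\Lambda_i]\le19\delta$, and Lemma B.2 gives

$$
\mathbb E\big[\mathbf 1\{i\in R,\ \mu_i\ge\kappa\}\,e_i\big]\le\frac{96\delta}{\kappa^2}=96\kappa^2. \tag{10}
$$

**A good event.** By Hoeffding's inequality and (9), all screening averages are within $\kappa$ of their means with probability at least $1-\delta$. In that case retained platforms have $\mu_i\ge\kappa$, and the others have $\mu_i\le3\kappa$. Let $\mathcal V$ be the event that this holds and all announcements are valid. By (10) and Cauchy–Schwarz,

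$$
\Pr(\mathcal V^c)=O(\eta),\qquad\mathbb E\Big[\mathbf 1_{\mathcal V}\sum_{i\in R}(1-s_i+d_i)\Big]=O(\eta). \tag{11}
$$

**Welfare.** Work on $\mathcal V$. If $R$ is empty, both benchmarks are at most $3\eta$ and every request is answered. Assume that $R$ is nonempty.

We pass from the true frontier to the announced one in three steps.

- Removing the other platforms lowers the frontier by at most $3n\kappa=3\eta$.
- Replacing each $F_i$ by $g_i^*$ lowers it by at most $n/K\le\eta$, since the ranges of the bins of one platform sum to at most one.
- Replacing $g_i^*+\delta^2$ by $g_i$ lowers it by at most $d_i$, since $\mathbb E\max\{r,b\}=b+\mathbb E(r-b)_+$.

Upward shifts do not lower the frontier. The largest announced mean is at least $B^*(\theta)-3\kappa-\delta^2$. Proposition 4.1(2) now gives

$$
\sum_{i\in R}w_i\ge\max\{\alpha M(\theta),(1-h(\alpha))B^*(\theta)\}-4\eta-\sum_{i\in R}d_i .
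$$

By Lemma B.1(1), the user's expected utility per service round, given $\mathcal G$, is at least

$$
\sum_{i\in R}s_iW_i-n\delta\ \ge\ (1-\eta)\Big(\sum_{i\in R}w_i-\delta\Big)-\sum_{i\in R}(1-s_i)-n\delta .
$$

Screening takes at most a fraction $2\eta$ of the rounds. By (11), the positive part of the shortfall given $\mathcal G$ therefore has expectation $O(\eta)$. Since $\mathcal G$ determines $\theta$, Jensen's inequality gives the same bound for the shortfall given $\theta$.

Finally, $\sum_{i\in R}X_i\ge1-\eta$. On $\mathcal V$, Lemma B.1(1) bounds the expected unanswered fraction of service rounds by $\eta+\sum_{i\in R}(1-s_i)+n\delta$. So (11) gives $\mathsf{Idle}=O(\eta)$. ∎

## Appendix C. The Cost of Private Catalogs

### C.1 Imitation

Call a type *steady* if its value is constant. Suppose that types are independent, and that a platform has a steady type with value $\mu$ and another type with mean $\mu$. The second type can ignore its values and run the steady type's strategy.

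Its current value is then independent of the selection. When it is selected, the feedback is $\mathrm{Bernoulli}(\mu)$ given the observable history. By induction over rounds, all messages, selections and feedback have the same joint law as for the steady type.

The imitator therefore earns $1-\gamma+\gamma\mu$ times the steady type's expected selection frequency. If the second type has probability $p$, its payoff in an $\varepsilon$-equilibrium is at least this amount minus $\varepsilon/p$.

### C.2 Proof of Proposition 4.3

Each market below has finitely many profiles, all of positive probability. If the shortfall tends to zero, it does so at every profile. We pass to a subsequence along which all expected selection frequencies and utilities converge, and work with their limits.

**Part 1.** Independently, each platform is steady with value $\mu$ with probability $1-p$, and has distribution $\mathrm{Bernoulli}(\mu)$ otherwise. Suppose that $\mathsf{Short}_{\alpha,0}+\mathsf{Idle}\to0$.

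When both platforms are steady, one of them, say $i$, has frequency at least $1/2$. Let $x$ be its frequency when it is Bernoulli and its rival is steady. By imitation, the Bernoulli type of $i$ earns at least $(1-\gamma)(1-p)/2$. It earns at most $(1-\gamma)((1-p)x+p)+\gamma\mu$. Thus

$$
x\ge\frac12-\frac{p+\gamma\mu/(1-\gamma)}{1-p}.
$$

At this profile, $U\le\mu+\mu(1-x)$ and $M=\mu(2-\mu)$. Hence $\alpha\le(2-x)/(2-\mu)$. For $\alpha>3/4$, this fails once $p$ and $\mu$ are small enough.

**Part 2.** Let $a=\sqrt{\alpha/(1-\alpha)}>1$, and take $\mu$ small. The original platform is equally likely to be steady with value $a\mu$ or to have distribution $\mathrm{Bernoulli}(a\mu)$. Let $x$ and $x'$ be its frequencies in the two cases. Its rival is steady with value $\mu$.

Imitation gives $x'\ge x-\gamma a\mu/(1-\gamma)$. If $\mathsf{Short}_{\alpha,\beta}\to0$, the two profiles require

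$$
\beta a\le ax+1-x,\qquad\alpha(a+1-a\mu)\le a+1-x' .
$$

The second inequality gives $1-x\ge(1-\alpha)a(a-1)-O(\mu)$. The first then gives

$$
1-\beta\ge\frac{(a-1)(1-x)}a\ge(1-\alpha)(a-1)^2-O(\mu)=1-2\sqrt{\alpha(1-\alpha)}-O(\mu).
$$

For $\beta>2\sqrt{\alpha(1-\alpha)}$, this fails once $\mu$ is small enough.

**Part 3.** Take $0<b<\mu'<\mu<1$. The original platform is equally likely to be steady with value $\mu$, or to have values in $\{b,1\}$ with mean $\mu$. Its rival is steady with value $\mu'$.

If $\mathsf{Short}_{0,1}\to0$, the steady type must have frequency one, because $\mu'<\mu$. By imitation, the other type earns $1-\gamma+\gamma\mu$, which is its payoff from being selected in every round. Each missed round costs it at least $1-\gamma+\gamma b\ge b$. Its frequency is therefore also one, and $U\to\mu=B$ at that profile.

There, $M=q+(1-q)\mu'$ with $q=(\mu-b)/(1-b)$. As $b\to0$ and $\mu'\to\mu$, the ratio $M/B$ tends to $2-\mu$. For any $\rho<2$, we can therefore choose the parameters so that $M\ge\rho B$. ∎
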